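# Online Learning for Service Mode Control at the Bandit Rate, Uniformly in Load and Holding Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider that tries out new service modes must learn their quality while managing a queue. We ask whether the queue makes this learning more expensive. We study a Markovian single-server queue with $K\ge2$ switchable modes, known rates, a positive linear holding cost, and unknown rewards of unit scale. The system starts empty, at least one mode stabilizes it, and the horizon $T$ is known. We give an algorithm whose regret against the optimal state-dependent policy is $\tilde O(\sqrt{K\lambda T})$ whenever $\lambda T\ge K$, where $\lambda$ is the arrival rate. The hidden factor is a numerical constant times a power of $\log(\lambda T)$. It does not depend on the service rates, the holding cost, or the distance to critical load. Up to logarithms, the worst-case regret is therefore that of a $K$-armed bandit, even over horizons too short for the queue to mix. For rewards linear in $d\le\lambda T$ bounded features, the bound is $\tilde O(d\sqrt{\lambda T})$ for any number of modes. Both bounds survive when the learner is also charged the future cost of its final backlog. Under that stricter criterion, we show that an Upper Confidence Bound (UCB) policy that replans after every event can lose $\Omega(\lambda T)$ with three modes.

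## 1 Introduction

Many services can be delivered in several ways that differ in speed and quality. A message can be answered by a person, by an AI tool, or by both, with varying amounts of review. The speed of a workflow is easy to measure, whereas its quality must be inferred from noisy feedback during operation. These experiments have lasting effects, because a slow service today delays later customers. In a heavily loaded system the effect can outlast the whole trial.

Xing, Hu, Kalvit and Sarhangian [19] formulated this problem for two modes. They proved that a UCB algorithm updated between busy cycles has regret $\tilde O(\sqrt T)$, with a factor that depends on the rates and the holding cost. That factor is unbounded, and the worst case of their algorithm at a given horizon is linear (see §4). This leaves open whether congestion itself raises the price of learning. The question is sharpest near critical load, where there may be no time to reach steady state.

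Motivated by this, we determine the worst-case regret, up to logarithms, over all service rates and positive holding costs and for any number of modes. As in [19], the rates are known and the rewards are not. Our contributions are as follows.

- We turn any bandit confidence scheme satisfying three standard conditions into a queue controller. Its regret bound contains no queueing parameter other than the expected number of arrivals (Theorem 2). With $K$ unrelated modes it matches the bandit lower bound up to logarithms (Theorem 1).
- The bound also holds for a stricter criterion, which charges for the backlog left at the horizon.
- Under that criterion, UCB replanned after every event can have linear loss (Theorem 3). Our algorithm avoids this by also sampling modes that matter only through their effect on the current price of server time.

The main step in the analysis shows that the resulting errors act like a small shift of the queue length. We bound the cost of that shift by a second difference of a concave function, and the second differences telescope along the trajectory.

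**Related work.** First, the full-information problem is classical. Stidham and Weber [16] and George and Harrison [10] derive the optimality equations and the monotonicity of optimal rates. We use a version of these equations extended to real queue lengths.

Second, many papers study learning in queues. The closest is [19], whose workshop version is our reference. Unknown payoffs are learned against static linear-programming benchmarks in [11, 17]. Against dynamic benchmarks, [7, 18] treat admission control. Anselmi et al. [3] remove the number of states from the leading regret term, while a lower-order term still grows with the diameter. Chen et al. [6] observe that stationary probabilities govern both how much a parameter matters and how often it is sampled, and they obtain square-root regret over regenerative cycles under a fixed stability margin. When service rates are unknown, the cost of learning must grow as the capacity slack vanishes [9]. The papers [3, 6, 7, 9, 18] learn rates, which we do not. We know of no earlier bound for learning rewards against the optimal dynamic policy that is uniform in load, holding cost and horizon.

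Third, we borrow tools from bandits and reinforcement learning. Measuring loss by Bellman gaps follows [5], and infrequent replanning follows [1, 12]. Sampling an action in inverse proportion to its estimated gap goes back to [2, 8], and a bonus proportional to the reciprocal of the sample count appears in [15]. Plug-in controllers are known to have second-order loss under curvature assumptions [4, 14]. Here the action set is finite and we assume no curvature or margin.

## 2 Model and Problem Formulation

Customers arrive at a single server as a Poisson process of rate $\lambda$. Each costs $c>0$ per unit of time in the system. We write $Q(t)$ for the number in system and take $Q(0)=0$.

**Service modalities.** Mode $k\in[K]$ serves at exponential rate $\mu_k>0$, and switching is preemptive. A completion in mode $k$ yields an independent $\sigma$-sub-Gaussian reward with unknown mean $r_k\in[0,R]$. The *load* of mode $k$ is $\tau_k=\lambda/\mu_k$. We assume only that $\varepsilon:=1-\min_k\tau_k>0$.

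**Policies.** Whenever the system is nonempty, a policy selects a mode using the history so far. It knows $\lambda,(\mu_k),c,R,\sigma$ and $T$.

**Objective.** Let $J_\pi(T)$ be the expected reward minus holding cost of policy $\pi$ on $[0,T]$. As in [19], set $\texttt{OPT}=\sup_\pi\liminf_{T\to\infty} J_\pi(T)/T$ and
$$\texttt{Regret}_\pi(T)=T\cdot\texttt{OPT}-J_\pi(T).$$

**Units and notation.** We choose units so that $\lambda=1$ and $\max\{R,\sigma\}=1$. Thus $T$ is the expected number of arrivals. We assume $T\ge2$ and put $L=\lceil\log(1+T)\rceil$. The letter $C$ denotes numerical constants that may change between lines.

We write $\langle f\rangle$ for the expected sum of $f$ over service completions in $[0,T]$, with $f$ evaluated just before each completion. Inside the brackets, $q$ is the queue length and $a$ is the mode in use.

## 3 Full Information Setting

If server time has price $x$, the least net cost of serving one customer is
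$$F(x)=\min_k(\tau_kx-r_k).$$

**Lemma 1 (Price function)** *There is a unique $X:\mathbb R\to\mathbb R$ that is affine with positive slope for large $u$ and satisfies*
$$X(u)=u+F(X(u+c)).\tag{1}$$
*It is concave, strictly increasing and onto.*

Let $g$ be the root of $X$, and put $u_j=g+cj$ and $x_j=X(u_j)$. We call $x_j$ the *price* at queue length $j$. The *gap* of mode $k$ is
$$\phi_k(u)=\tau_kX(u)-r_k-F(X(u))=\tau_kX(u)-X(u-c)+u-c-r_k\ \ge 0.\tag{2}$$
Mode $k$ is *optimal in state $j$* if $\phi_k(u_j)=0$. Prices increase with $j$, so optimal loads are nonincreasing in $j$.

**Proposition 1 (Regret decomposition)** *Using an optimal mode in every state attains $\texttt{OPT}=g$. For every policy,*
$$\texttt{Loss}_\pi(T):=\texttt{Regret}_\pi(T)+\mathbb E\sum_{j=1}^{Q(T)}F(x_j)=\langle\phi_a(u_q)\rangle .$$

The added term is the relative cost of the final backlog under optimal control. A policy can lower its regret by leaving congestion behind at time $T$, but it cannot lower its loss that way. Since $F(x_j)\ge F(0)\ge-1$,
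$$\texttt{Regret}_\pi(T)\le\texttt{Loss}_\pi(T)+\mathbb EQ(T).\tag{3}$$

## 4 Online Learning Setting: The Bandit Rate in Every Regime

We first record that the bandit lower bound applies at every load. All proofs are in the appendices.

**Theorem 1 (Lower bound)** *Let $K\ge2$ and $T\ge2K$, and let all modes have the same load $1-\varepsilon$. For every policy there are unit-variance Gaussian rewards with means in $[0,1]$ such that*
$$\texttt{Loss}_\pi(T)\ge\tfrac1{27}\sqrt{(K-1)\lfloor T/2\rfloor}-4 .$$
*If $c\le\varepsilon/T$, the same bound holds for $\texttt{Regret}_\pi(T)$.*

Our algorithm takes as input a *confidence scheme*. This is a map from past modes and rewards to optimistic estimates $\hat r\in[0,1]^K$ and widths $\xi\in[0,1]^K$. The scheme has *complexity* $\Gamma\ge1$ if the following hold under every policy.

- **(C1)** With probability at least $1-T^{-4}$, we have $0\le\hat r_k-r_k\le\xi_k$ for all $k$ throughout $[0,T]$.
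- **(C2)** $\langle\xi_a^2\rangle\le\Gamma$.
- **(C3)** The expected number of changes of $\hat r$ in $[0,T]$ is at most $\Gamma$.

We may take $\Gamma\le T$, because $\langle1\rangle\le T$. Hats denote the quantities of §3 computed from $\hat r$.

---

**Algorithm 1** UCB planning with price-directed exploration

- **Input:** Loads $(\tau_k)$, holding cost $c$, horizon $T$, and a confidence scheme of complexity $\Gamma\le T$.
- **Initialize:** Set $\eta=\sqrt{\Gamma/T}$. Use holding cost $\max\{c,\varepsilon/T\}$ for planning.
- **After each arrival or completion that leaves $q\ge1$ customers:**
  1. Obtain $(\hat r,\xi)$ and compute the estimated gaps $\hat\Delta_k=\hat\phi_k(\hat u_q)$.
  2. For each mode, compute
  $$W_k=1+q|1-\tau_k|,\qquad \beta_k=\frac{\xi_k^2/\eta-\hat\Delta_k}{W_k}.$$
  3. If $\max_k\beta_k>\eta$, *explore*: use a mode that maximizes $\beta_k$. Otherwise use a mode with $\hat\Delta_k=0$.

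---

The exploration rule keeps each squared width below a level proportional to the mode's gap, plus a small floor. The weight $W_k$ restrains experiments that would move a long queue quickly.

**Theorem 2 (Uniform upper bound)** *There is a numerical constant $C$ with the following property. For every finite set of modes with $\min_k\tau_k<1$, every $c>0$, every $T\ge2$ and every confidence scheme of complexity $\Gamma$, Algorithm 1 satisfies*
$$\max\{\texttt{Regret}(T),\ \texttt{Loss}(T)\}\le C\,L^8\sqrt{\Gamma T}.$$

**Corollary 1 (Two reward models)** *With standard confidence schemes, the regret and loss in Theorem 2 are at most:*

*(a) $CL^9\sqrt{KT}$ for arbitrary means, if $K\le T$;*

*(b) $CL^9d\sqrt T$ for any $K$, if $r_k=\theta^\top f_k$ with known $f_k\in\mathbb R^d$, $\|\theta\|,\|f_k\|\le1$ and $d\le T$.*

In the original units, (a) reads $\tilde O(\max\{R,\sigma\}\sqrt{K\lambda T})$. We have not tried to optimize the logarithmic factor.

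**Limits of optimism.** Updating only between busy cycles, as in [19], gives no uniform bound. Take loads $\frac12$ and $2$, with deterministic rewards $1$ and $0$ respectively, and run that algorithm with $\sigma=1$. For large $T$, the slow mode has the larger index after the first cycle. As $c\downarrow0$ the next threshold diverges, and the second cycle then outlasts the horizon with limiting probability at least $\frac12$. The regret is $\Omega(T)$.

Frequent updates do not remove the difficulty for the loss. Let *event-based UCB* always use a mode that is optimal for the indices
$$\hat r_k=\min\Big\{1,\ \text{sample mean}+\sqrt{\alpha\log T/(2+n_k)}\Big\}.$$
Here $n_k$ counts completions in mode $k$, and $\hat r_k=1$ if $n_k=0$.

**Theorem 3 (Linear loss of event-based UCB)** *For every fixed $\alpha>0$ there is a sequence of three-mode instances, with deterministic rewards and $T\to\infty$, on which event-based UCB has $\texttt{Loss}(T)=\Omega(T)$.*

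**Why the bandit rate is attainable.** The instances in Theorem 3 show the main obstacle. The current price depends on a mode that is optimal only at queue lengths not yet reached. Sampling that mode now costs a constant per customer. We can therefore afford about $\sqrt T$ samples, which leave an error of about $T^{-1/4}$. A first-order analysis would give $T^{3/4}$.

The proof of Theorem 2 overcomes this in three steps. First, the average gap of the modes that determine the price is controlled by the price increment and the holding cost. Hence the remaining error amounts to a small shift of the queue length (Lemmas 4 and 5). Second, such a shift has second-order cost, apart from a term caused by the discreteness of the queue (Lemmas 6 and 7). Third, that term is small if the optimal queue is spread out. If the optimal queue is short, optimism handles the short states directly (Lemma 8).

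## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[2] N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

[3] J. Anselmi, B. Gaujal, and L.-S. Rebuffi. Reinforcement learning in a birth and death process: Breaking the dependence on the state space. *NeurIPS*, 2022.

[4] J. Blanchet, L. Hao, and R. Xu. Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758, 2026.

[5] A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for Markov decision processes. *Mathematics of Operations Research*, 22(1), 1997.

[6] X. Chen, G. Hong, and Y. Liu. Queueing-aware learning for multi-price dynamic pricing. arXiv:2612.02534, 2026.

[7] A. Cohen, V. Subramanian, and Y. Zhang. Learning-based optimal admission control in a single-server queuing system. *Stochastic Systems*, 14(1), 2024.

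[8] D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

[9] D. Freund, T. Lykouris, and W. Weng. The transient cost of learning in queueing systems. arXiv:2308.07817, 2023.

[10] J. M. George and J. M. Harrison. Dynamic control of a queue with adjustable service rate. *Operations Research*, 49(5), 2001.

[11] W.-K. Hsu, J. Xu, X. Lin, and M. R. Bell. Integrated online learning and adaptive control in queueing systems with uncertain payoffs. *Operations Research*, 70(2), 2022.

[12] T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11, 2010.

[13] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[14] H. Mania, S. Tu, and B. Recht. Certainty equivalence is efficient for linear quadratic control. *NeurIPS*, 2019.

[15] D. Simchi-Levi, Z. Zheng, and F. Zhu. A simple and optimal policy design for online learning with safety against heavy-tailed risk. *NeurIPS*, 2022.

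[16] S. Stidham and R. R. Weber. Monotonic and insensitive optimal policies for control of queues with undiscounted costs. *Operations Research*, 37(4), 1989.

[17] S. van Kempen, J. Sanders, F. Sloothaak, and M. G. Wolf. Learning payoffs while routing in skill-based queues. arXiv:2412.10168, 2024.

[18] L. Weber, A. Bušić, and J. Zhu. Reinforcement learning and regret bounds for admission control. arXiv:2406.04766, 2024.

[19] W. Xing, Y. Hu, A. Kalvit, and V. Sarhangian. Online learning for dynamic service mode control. *NeurIPS MLxOR Workshop*, 2025.

## Appendix A: Structure of the Queue and Its Prices

### A.1 Flow identities

Let $A\sim\text{Poisson}(T)$ be the number of arrivals. Every quantity summed below is bounded by an instance-dependent polynomial in $A$, so all expectations are finite.

Completions occur at rate $1/\tau_a$ and arrivals at rate $1$. For predictable $f$, it follows that $\langle\tau_af\rangle=\mathbb E\int_0^Tf\,\mathbf 1\{Q\ge1\}\,dt$. This also equals the expected sum of $f$ over arrivals to a nonempty system. In particular, $\langle\tau_a\rangle\le T$.

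Let $\rho_j$ be the expected time spent in state $j$, and let $D_j=\langle\mathbf 1\{q=j\}\rangle$. Counting level crossings gives, for $j\ge1$,
$$\rho_j=\langle\tau_a\mathbf 1\{q=j\}\rangle,\qquad \rho_{j-1}=D_j+\mathbb P(Q(T)\ge j).\tag{4}$$
Multiplying by $j$ and summing yields
$$\tfrac12\mathbb E[Q(T)(Q(T)+1)]=T+\langle q(\tau_a-1)\rangle.\tag{5}$$
For a bounded deterministic sequence $v\ge0$ and $1\le i<j\le\infty$, the inequality $D_{n+1}\le\rho_n$ gives
$$\big\langle(v_{q-1}-\tau_av_q)\mathbf 1\{i\le q<j\}\big\rangle=\sum_{i\le n<j}(D_nv_{n-1}-\rho_nv_n)\le D_iv_{i-1}.\tag{6}$$

### A.2 The price function

**Proof of Lemma 1.** Let $r_\circ$ be the best reward among the fastest modes. For large $x$ we have $F(x)=(1-\varepsilon)x-r_\circ$. Hence, for large $u$, any solution equals
$$X_0(u)=(u-r_\circ)/\varepsilon+c(1-\varepsilon)/\varepsilon^2 ,$$
and (1) then determines it everywhere. Starting from $X_0$, iterate the map $f\mapsto u+F(f(u+c))$. The iterates are eventually constant at each point, and the map preserves concavity and monotonicity. The limit solves (1) and has slope at least $1/\varepsilon$. ∎

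Take modes $k_1,k_2,\dots$ that eventually have minimal load. Put $P_j=\prod_{i\le j}\tau_{k_i}$, with $P_0=1$. Iterating (1) gives, for $0\le i\le p\le\infty$,
$$P_iX(u+ci)\le\sum_{i<j\le p}P_{j-1}\big(u+c(j-1)-r_{k_j}\big)+P_pX(u+cp).\tag{7}$$
The last term vanishes when $p=\infty$. Equality holds if $\phi_{k_j}(u+cj)=0$ for all $j$. We call the sequence *optimal* if this holds with $u=g$. We use three consequences.

- **(P1)** $X$ is nonincreasing in $r$ and nondecreasing in $c$. Adding a constant to all rewards adds it to $g$ and leaves every $x_j$ unchanged.
- **(P2)** For an optimal sequence, the slope of $X$ on $[u_p,\infty)$ is at most $\sum_{j\ge p}P_j/P_p$.
- **(P3)** If a convex combination of modes has load $\bar\tau<1$ and reward $\bar r$, then $g\ge\bar r-c/(1-\bar\tau)$.

The first two follow from (7) with $p=\infty$. For the third, iterate (1) using $F(x)\le\bar\tau x-\bar r$.

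**Proof of Proposition 1.** We have $x_j=g+cj+F(x_{j+1})$ and $x_0=0$. Therefore
$$\langle\phi_a(u_q)\rangle=\sum_{j\ge0}\rho_j\big(g+cj+F(x_{j+1})\big)-\langle r_a\rangle-\sum_{j\ge1}D_jF(x_j).$$
By (4), this equals $Tg-J_\pi(T)+\mathbb E\sum_{j=1}^{Q(T)}F(x_j)$.

An optimal sequence has stationary law proportional to $P_j$, and equality in (7) shows that its value is $g$. Conversely, suppose $\liminf J_\pi(T)/T>-\infty$. Then the distributions $(\rho_j/T)_j$ have bounded means. Along a subsequence, the state and mode frequencies converge to a distribution with finite mean and balanced flows. The calculation above, applied to this limit, shows that its value is at most $g$. Fatou's lemma for the holding cost gives $\liminf J_\pi(T)/T\le g$. ∎

Let $m(u)\ge1/\varepsilon$ be the right derivative of $X$. Let $\tau^*(u)$ be the least load among modes with $\phi_k(u)=0$. Differentiating (1) gives
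$$m(u-c)=1+\tau^*(u)\,m(u).\tag{8}$$
Set $\ell_0=100L$, and define
$$m_j=m(u_j),\qquad z_j=x_j-x_{j-1},\qquad Z_j=c(j+m_j),\qquad I_j=\Big\{u:|u-u_j|\le\frac{cj}{10L}\Big\}.$$

**Lemma 2 (Regularity)** *Suppose $c\ge\varepsilon/T$ and the rewards lie in an interval of length one.*

*(a) Every mode optimal in state $j$ has load at most $e^{L/j}$.*

*(b) For $j\ge\ell_0$ and $u\le u'$ in $I_j$,*
$$m(u)\le4m(u')+\frac{2(u'-u)}c,\tag{9}$$
$$m(u)-m(u')\le CL\Big(1+\frac{u'-u}c\Big)\frac{\min\{Z_j,1\}}{cj}.\tag{10}$$

*(c) For $j\ge\ell_0$, we have $z_j\le3cm_j$ and $|1-\tau^*(u_j)|\le\max\{2L/j,1/m_j\}$. Also $Z_j/C\le Z_i\le CZ_j$ whenever $u_i\in I_j$.*

*Proof.* (a) Take any optimal sequence. Then $z_i=c+F(x_{i+1})-F(x_i)\ge\tau_{k_{i+1}}z_{i+1}$. Also $\tau_{k_1}z_1=r_{k_1}-g\le1+c/\varepsilon$, by (P3) applied to a fastest mode. Since $z_j\ge c/\varepsilon$, we get $\tau_{k_j}^{\,j}\le P_j\le1+\varepsilon/c\le e^L$.

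(b) By (a), $\tau^*\le e^{2L/j}\le1+4L/j$ on $I_j$. Starting from $u'$, apply (8) $n=\lceil(u'-u)/c\rceil\le j/(5L)+1$ times. This gives $m(u)\le e^{2Ln/j}(m(u')+n)\le2(m(u')+n)$. As $m\ge1$, (9) follows.

For $y\in I_j$, we bound $m(y-c)-m(y)=1+(\tau^*(y)-1)m(y)$ in two ways. By (9), $m(y)\le4Z_j/c$, so the difference is at most $CLZ_j/(cj)$. Since $1\le\varepsilon m(y)$, it is also at most $(\tau^*(y)-1+\varepsilon)m(y)$. Comparison with a fastest mode gives $(\tau^*(y)-1+\varepsilon)X(y)\le1$, and concavity gives $X(y)\ge(y-g)m(y)$. The second bound is therefore at most $1/(y-g)\le2/(cj)$. Summing $n$ such differences proves (10).

(c) Use $z_j\le c\,m(u_j-c)$ and $m(u_j-c)\ge m_j$, together with (a), (8) and (9). ∎

## Appendix B: Proof of Theorem 2

Until §B.6 we assume $c\ge\varepsilon/T$. We abbreviate
$$\phi=\phi_a(u_q),\qquad G=\langle\phi\rangle,\qquad w_j=x_j-\hat x_j,\qquad \nu=\hat g-g.$$
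Note that $\eta\le1$ and $\eta T=\sqrt{\Gamma T}\ge\sqrt T$. Subtracting the two versions of (2) gives, for every mode $k$,
$$\begin{aligned}\phi_k(u_q)&=\hat\Delta_k+(\hat r_k-r_k)-\nu+\tau_kw_q-w_{q-1}\\&=\hat\Delta_k+(\hat r_k-r_k)-\nu+(\tau_k-1)w_q+z_q-\hat z_q.\end{aligned}\tag{11}$$

### B.1 The exploration budget

Call a time *good* if the inequalities in (C1) hold at that time, and *bad* otherwise. Put
$$\beta=\max\{\eta,\max_k\beta_k\},\qquad B=\xi_a^2/\eta+\eta W_a+q(1+\tau_a)\mathbf 1\{\text{bad}\}.$$
The selection rule and the arithmetic–geometric mean inequality give
$$\xi_k^2\le\eta(\hat\Delta_k+\beta W_k)\ \text{ for all }k,\qquad \hat\Delta_a+\beta W_a\le B,\qquad \xi_a\le B.\tag{12}$$

**Lemma 3** *We have $\langle B\rangle\le CL\eta T$ and $\mathbb EQ(T)^2\le CLT$. Moreover, $jD_j\le CLT$ for all $j$.*

*Proof.* Let $U_j=\langle(\tau_a-1)^+\mathbf 1\{q=j\}\rangle$ and $U=\sum_jjU_j$. During exploration $W_a\le\xi_a^2/\eta^2$, so by (C2) exploration contributes at most $\Gamma/\eta^2=T$ to $U$. At other times, Lemma 2(a) for $\hat r$ gives $q(\tau_a-1)^+\le q\tau_a(\log\tau_a)^+\le L\tau_a$. Hence $U\le(L+1)T$.

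By (5), both $\frac12\mathbb EQ(T)^2$ and $\langle q(1-\tau_a)^+\rangle$ are at most $T+U$. Thus $\langle W_a\rangle\le CLT$. The last term of $B$ contributes at most $\mathbb E[(A^2+TA);\text{ some time is bad}]\le C$, by Cauchy–Schwarz. This bounds $\langle B\rangle$.

Finally, (4) gives $\rho_i\le\rho_{i-1}+U_i$. So $\rho_{j-1}\le\rho_i+\sum_{i<n<j}U_n$ for $0\le i<j$. Summing over $i$ gives $jD_j\le j\rho_{j-1}\le T+U$. ∎

### B.2 Reward errors shift the queue length

Let $(\hat k_j)$ be an optimal sequence for $\hat r$, with loads $\hat\tau_j$ and products $\hat P_j$. Put $\theta_j=\hat r_{\hat k_j}-r_{\hat k_j}$.

**Lemma 4 (Price perturbation)** *Let $\hat r\ge r$ have entries in an interval of length one, and fix $q\ge1$. Suppose $\theta_j\le\omega_j+\gamma q|1-\hat\tau_j|$ for all $j$, where $\gamma,\omega_j\ge0$. Suppose the averages of $\omega_j$ with weights $\hat P_{j-1}$, over $1\le j\le q$ and over $j>q$, are both at most $\delta_0$. Then, with $\delta=\delta_0+2L\gamma$,*
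$$|w_q|\le6q\delta,\qquad X(u_q-\delta)-\gamma q\le\hat x_q\le X(u_q+2\delta)+7\gamma q.$$

*Proof.* By (P1), $\hat X\le X$ and $\nu\ge0$. The sequence $\hat P$ is unimodal, and $\hat P_{j-1}|1-\hat\tau_j|=|\hat P_j-\hat P_{j-1}|$. Let $(k_j)$ be optimal for $r$. Applying (7) to each model along the other model's optimal sequence gives
$$-\hat P_pw_p\le\sum_{j=1}^p\hat P_{j-1}(\theta_j-\nu),\qquad P_pw_p\le\nu\sum_{j<p}P_j,\tag{13}$$
$$\hat P_q\big(X(u_q+\nu-\delta)-\hat x_q\big)\le\sum_{j>q}\hat P_{j-1}(\theta_j-\delta).\tag{14}$$
The first inequality in (13) also holds for $p=\infty$, with left side zero.

*Lower bounds on $\hat x_q$.* For $j>q$, Lemma 2(a) gives $(\hat P_j-\hat P_{j-1})^+\le L\hat P_j/q$. Hence
$$\sum_{j>q}|\hat P_j-\hat P_{j-1}|\le\hat P_q+\frac{2L}q\sum_{j>q}\hat P_{j-1}.$$
Now (14) yields $\hat x_q\ge X(u_q+\nu-\delta)-\gamma q$, which proves the stated lower bound. If $\nu\ge\delta$, it also gives $w_q\le\gamma q$.

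Suppose $\nu<\delta$. Let $p$ be the last $j\le q$ with $\tau_{k_j}\ge1-\frac1{2q}$, or $0$ if there is none. Then $P_j\le2P_p$ for $j\le p$, so $w_p\le2q\delta$ by (13). If $p<q$, (P2) shows that $X$ has slope at most $2q$ beyond $u_p$. If $c(q-p)\le\delta$, we get $w_q\le w_p+x_q-x_p\le4q\delta$. Otherwise $w_q\le x_q-X(u_q-\delta)+\gamma q\le3q\delta$.

*Upper bounds on $\hat x_q$.* Put $S_p=\sum_{j\ge p}\hat P_j/\hat P_p$. For $p\le q$ we claim
$$-w_q\le(-w_p)^++\nu S_p.\tag{15}$$
If $c(q-p)\ge\nu$, then (P2) gives $x_q\ge\hat X(\hat u_q-\nu)\ge\hat x_q-\nu S_p$. Otherwise $\hat x_q\le\hat x_p+\nu S_p$ and $x_q\ge x_p$. This proves (15).

Suppose $\nu\le2\delta$. Then $\hat x_q=\hat X(u_q+\nu)\le X(u_q+2\delta)$. Let $p$ be the last $j\le q$ with $\hat\tau_j\ge1-\frac1{2q}$, or $0$. Then $\hat P_j\le2\hat P_p$ for all $j\le q$. So (13) gives $-w_p\le2q\delta_0+4\gamma q\le2q\delta$. If $p<q$, then $S_p\le2q$, and (15) gives $-w_q\le6q\delta$.

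Suppose instead $\nu>2\delta$. It suffices to show $-w_q\le7\gamma q$. Let $p$ be the last $j\le q$ with $\hat\tau_j\ge1$, or $0$. If $p=q$, then (13) gives $-w_q\le\gamma q$.

If $p<q$, then $\hat P$ peaks at $p$ and has total variation at most $2\hat P_p$. The infinite version of (13) gives $(\nu-\delta_0)S_p\le2\gamma q$. Thus $\nu S_p\le4\gamma q$ and $\delta_0S_p\le2\gamma q$. Using (13) again,
$$-\hat P_pw_p\le\delta_0\sum_{j<q}\hat P_j+\gamma q\hat P_p-\nu\sum_{j<p}\hat P_j\le(\delta_0S_p+\gamma q)\hat P_p\le3\gamma q\hat P_p .$$
Now (15) finishes the proof. ∎

At any time, Lemma 4 applies to $\hat r+1$ with $\omega_j=2$ and $\gamma=0$. Together with (P1) and (11), this gives
$$|w_j|\le12j\ \text{ and }\ |\nu|\le1\ \text{ always},\qquad \phi+\tau_a|w_q|\le CB\ \text{ at bad times}.\tag{16}$$

Next consider the convex function $\psi(x)=\tau_ax-r_a-F(x)\ge0$. It satisfies $\psi(X(u))=\phi_a(u)$. At good times $F\ge\hat F$, so (11) and (12) give
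$$\psi(\hat x_q)\le2B,\qquad \phi\le2B+|1-\tau_a||w_q|+z_q.\tag{17}$$

**Lemma 5 (Price accuracy)** *At a good time with $q\ge\ell_0$, put $\bar\delta=\sqrt{\eta Z_q}+L\beta$. Then*
$$|w_q|\le Cq\Big(\sqrt{\eta\min\{Z_q,q\}}+L\beta\Big),\tag{18}$$
$$|w_q|\le CL\bar\delta\min\{q,\ m_q+\bar\delta/c\},\tag{19}$$
$$\phi\le2B+CL\bar\delta W_a.\tag{20}$$

*Proof.* By (12) and $\eta\le\beta$, we may take $\gamma=\eta$ and $\omega_j=(\eta\hat\Delta_{\hat k_j})^{1/2}+\beta$ in Lemma 4. The gaps here are evaluated at the current state $q$.

To average them, put $Y_j=\hat P_j(\hat x_q-\hat x_j)$. Subtracting $\hat\phi_{\hat k_j}(\hat u_j)=0$ from $\hat\Delta_{\hat k_j}$ in (2) gives
$$\hat P_{j-1}\hat\Delta_{\hat k_j}=Y_j-Y_{j-1}+\hat P_{j-1}\big(\hat z_q+c(q-j)\big).$$
Since $Y_0\ge0=Y_q=Y_\infty$, both weighted averages of the gaps are at most $\hat Z:=\hat z_q+cq$.

Each of these gaps is also at most $q$. For $j\ge q$, mode $\hat k_j$ is no slower than $\hat k_q$, so its gap is at most $1$. For $j<q$, we have $0\le(\hat\tau_j-\hat\tau_q)\hat x_j\le\hat r_{\hat k_j}-\hat r_{\hat k_q}\le1$. Its gap is therefore at most $\hat x_q/\hat x_j\le q$. By Jensen's inequality, Lemma 4 applies with
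$$\delta=\sqrt{\eta\min\{\hat Z,q\}}+\beta+2L\eta .$$

We now replace $\hat Z$ by $Z_q$. If $\hat\tau_q<1-\frac1{2q}$, then (P2) gives $\hat z_q\le2cq$. Otherwise $|1-\hat\tau_q|\le2L/q$ and $\theta_q\le\delta$. In that case, (11) for $k=\hat k_q$ gives $\hat z_q\le z_q+13L\delta$. In both cases $\hat Z\le3Z_q+13L\delta$. Substituting this and using $\sqrt{13L\eta\delta}\le\delta/2+7L\eta$, we obtain
$$\delta\le C\Big(\sqrt{\eta\min\{Z_q,q\}}+L\beta\Big)\le C\bar\delta .$$
This proves (18), and hence $|w_q|\le Cq\bar\delta$.

If $\delta>cq/(10L)$, then $q\le CL\bar\delta/c$, and (19) follows. Otherwise Lemma 4 and (9) give $|w_q|\le7\eta q+2\delta(4m_q+2\delta/c)$. Since $\eta q\le\bar\delta^2/c$, (19) follows again.

Finally, convexity of $\psi$ gives $\phi\le2B+|\tau_a-\tau^*(u_q)||w_q|$. Combining this with (17) and Lemma 2(c),
$$\phi\le2B+\big(|1-\tau_a|+2L/q\big)|w_q|+\min\{3cm_q,\ |w_q|/m_q\}.$$
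The middle term is at most $CL\bar\delta W_a$. The last term is at most $3\bar\delta$ if $cm_q\le\bar\delta$, and otherwise at most $CL\bar\delta$ by (19). ∎

### B.3 A shift has second-order cost

Define
$$s_j=Lcj\sqrt{\eta/Z_j}=L\sqrt{\eta Z_j}\,\frac{j}{j+m_j},\qquad\text{so that}\qquad s_j^2/c\le L^2\eta j .$$

**Lemma 6 (Second differences)** *There is a numerical constant $\kappa\ge1$ with the following property. At any time with $q\ge\ell_0$, and for any $s$ with $\kappa s_q\le s\le cq/(10L)$,*
$$\phi\le\big[\phi_a(u_q+s)-2\phi_a(u_q)+\phi_a(u_q-s)\big]+CL^2\frac s{s_q}B .$$

*Proof.* Gaps are nonnegative. So it suffices to show that one of $\phi_a(u_q\pm s)$ is at least $3\phi-CL^2(s/s_q)B$.

Put $\delta_q=\sqrt{\eta Z_q}$. If the time is bad or $\delta_q\le L\beta$, then $\phi\le CL^2B$ by (16) or (20), and we are done. Otherwise (19) gives
$$|w_q|\le C_0L\delta_q\min\{q,\ m_q+\delta_q/c\}$$
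for a numerical $C_0\ge1$. Set $t=64C_0s_q$ and $\kappa=36\cdot64C_0$, so that $s\ge36t$. Note that $L\delta_q\le2s_q$ whenever $m_q\le q$.

*Case 1: $cm_q\ge4t$.* Here $\min\{q,m_q+\delta_q/c\}\le2\min\{q,m_q\}\le4qm_q/(q+m_q)$. Thus $|w_q|\le tm_q/16$. By (9), $m(u_q+t)\ge m_q/8$. Both prices $X(u_q\pm s)$ therefore lie at distance at least $2|w_q|$ from $x_q$.

If $\phi\le2B$, there is nothing to prove. Otherwise take the price on the opposite side of $x_q$ from $\hat x_q$. Since $\psi(\hat x_q)\le2B$ and $\psi(x_q)=\phi$, convexity gives $\psi\ge3\phi-4B$ at that price.

*Case 2: $cm_q<4t$.* Then $m_q\le q$, so $|w_q|\le Cs_q^2/c\le CL^2\eta q$. By (17), $\phi\le z_q+CL^2B$.

Let $y=X(u_q+s)-x_q\in[0,sm_q]$. Monotonicity gives $X(u_{q-1}+s)-x_{q-1}\le y+z_q$. Hence (2) gives
$$\phi_a(u_q+s)\ge\phi+s-z_q-|1-\tau_a|\,sm_q .$$
Now $s\ge9cm_q\ge3z_q$ and $sm_q\le CL^2(s/s_q)\eta q$. The right side is therefore at least $\phi+2z_q-CL^2(s/s_q)B$, which suffices. ∎

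**Lemma 7 (Long queues)** *Put $E_j=D_j\sqrt{\eta\min\{Z_j,1\}}$. For every integer $\ell\ge\ell_0$,*
$$\langle\phi\,\mathbf 1\{q>\ell\}\rangle\le CL^6\eta T+CL^4\sup_{j>\ell}E_j .$$

*Proof.* Partition the states above $\ell$ into consecutive blocks $[j,\,j+\lfloor j/(20L)\rfloor)$. On a block, $Z_q$ and $s_q$ are within numerical factors of $Z_j$ and $s_j$. Let $s$ be $\kappa$ times the largest $s_q$ on the block.

If $s>cj/(20L)$, then $Z_q\le CL^4\eta$ on the block. So $\phi\le CL^3B$ there, by (16) and (20).

Otherwise put $v_i=2X(u_i)-X(u_i+s)-X(u_i-s)\ge0$. By (2), the bracket in Lemma 6 equals $v_{q-1}-\tau_av_q$. By (6), these brackets contribute at most $D_jv_{j-1}$ over the block. The points $u_{j-1}\pm s$ lie in $I_j$, so (10) gives
$$v_{j-1}\le s\big[m(u_{j-1}-s)-m(u_{j-1}+s)\big]\le CL^2\sqrt{\eta\min\{Z_j,1\}}+CL^3\eta j .$$
By Lemma 3, $D_jv_{j-1}\le CL^2E_j+CL^4\eta T$.

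At most $CL^2$ blocks start at some $j\le T^3$. The other blocks contribute at most $CL^3$ through their brackets, because $\sum_{j>T^3}jD_j\le\mathbb E[A^2;A>T^3]\le C$. The terms involving $B$ sum to at most $CL^3\langle B\rangle\le CL^4\eta T$. ∎

### B.4 Optimism on short queues

**Lemma 8 (Short queues)** *For every integer $\ell\ge\ell_0$,*
$$\langle\phi\,\mathbf 1\{q\le\ell\}\rangle\le CL\eta T+C\Gamma\ell^2+CL\ell\,\langle B\,\mathbf 1\{q=\ell\}\rangle+C\ell\rho_\ell\sqrt{\eta\min\{Z_\ell,\ell\}}.$$

*Proof.* By (11), (12) and (16), $\phi\le CB+\tau_aw_q-w_{q-1}$ at all times. Here we used $\nu\ge0$ at good times.

For $1\le j<\ell$, the term $\langle\tau_aw_j\mathbf 1\{q=j\}\rangle$ is the expected sum of $w_j$ over transitions $j\to j+1$. The term $\langle w_j\mathbf 1\{q=j+1\}\rangle$ is the expected sum over transitions $j+1\to j$. These transitions alternate. While $\hat r$ is constant, the two sums therefore differ by at most $|w_j|\le12j$. Since $w_0=0$, (C3) bounds the total difference by $C\Gamma\ell^2$.

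Only $\langle\tau_aw_\ell\mathbf 1\{q=\ell\}\rangle$ remains. Bound it using (16), (18) and $\tau_a\beta\le W_a\beta\le B$. ∎

### B.5 Choosing the cutoff

Let $n=\ell_0+\lceil\eta^{-1/2}\rceil$. Lemma 3 gives
$$E_j\le CL\eta T\qquad(j\ge n).\tag{21}$$
We show in two cases that
$$G\le CL^6\eta T+CL^4\sqrt{\eta TG}.\tag{22}$$

*Case 1: $m_n\ge n$.* By (2), the inequality $\phi_a(u_q+c)\ge0$ reads $z_q-\tau_az_{q+1}\le\phi+c$. Sum it over completions with $q\ge j$. Since $z$ is nonincreasing, (4) gives
$$z_j\big(D_j-\mathbb EQ(T)\big)\le G+cT .$$
For $j\le n$ we have $z_j\ge cm_j\ge cn$ and $Z_j\le2cm_j$. Also $D_j\le T$. Using $\min\{T,x+y\}\le\sqrt{Tx}+y$, we get
$$D_j\le\sqrt{TG/(cm_j)}+T/n+\mathbb EQ(T).$$
Together with (21) and Lemma 3, this shows $E_j\le\sqrt{2\eta TG}+CL\eta T$ for all $j\ge1$.

Apply Lemmas 7 and 8 with $\ell=\ell_0$. We have $\Gamma\ell^2\le CL^2\eta T$. By (4) and Lemma 2(c), the last term in Lemma 8 is at most $C\ell^{3/2}(E_{\ell+1}+1)$. This proves (22).

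*Case 2: $m_n<n$.* Put $M=4Ln$ and $s=cM/2$. For $i\ge M-1$, let $v_i=X(u_i)-X(u_i-s)$. Then $0\le v_i\le sn$, because $u_i-s\ge u_n$.

The inequality $\phi_a(u_q-s)\ge0$ reads $s\le\phi+v_{q-1}-\tau_av_q$. Let $N_j=\sum_{i\ge j}D_i$. For $j\ge M$, (6) gives $sN_j\le G+sn(N_j-N_{j+1})$. Equivalently,
$$N_{j+1}\le(1-1/n)N_j+G/(sn).$$
Hence $N_{2M}\le Te^{-4L}+G/s\le1+2G/(cM)$. By (4) and $\sum_j\rho_j=T$,
$$\sum_{2M\le\ell<3M}\rho_\ell\le\sqrt{2TG/(cM)}+2M .$$

Average the bounds of Lemmas 7 and 8 over $\ell\in[2M,3M)$, where $Z_\ell\le4cM$. The last two terms of Lemma 8 average to at most $CL\langle B\rangle+C\sqrt{\eta TG}+CM^2$. Moreover, $M^2\le\Gamma M^2\le CL^4\eta T$. With (21), this proves (22).

Since $G$ is finite, (22) gives $G\le CL^8\eta T=CL^8\sqrt{\Gamma T}$. The regret bound follows from (3) and Lemma 3.

### B.6 Very small holding costs

Suppose $c<c':=\varepsilon/T$, and use primes for the model with cost $c'$. The algorithm behaves identically in the two models.

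First, $x_j\le x'_j$ for all $j$. If $u_j\le u'_j$, this follows from (P1). Otherwise $u_i>u'_i$ for all $i\le j$. It then follows by induction from $x_0=x'_0$, using
$$F(x'_{i+1})-F(x_{i+1})=x'_i-x_i+u_i-u'_i .$$

Second, $g'\ge g-2/\sqrt T$. Mix the modes of an optimal sequence with weights proportional to $P_{j-1}$. The mixture has load below $1$, and its reward is at least $g$ by (7). Move a fraction $T^{-1/2}$ of the weight to a fastest mode. The load becomes at most $1-\varepsilon/\sqrt T$, and the reward falls by at most $T^{-1/2}$. Now apply (P3) with cost $c'$.

Since $J_\pi\ge J'_\pi$, we conclude that $\texttt{Loss}\le\texttt{Loss}'+2\sqrt T$ and $\texttt{Regret}\le\texttt{Regret}'+2\sqrt T$. This completes the proof of Theorem 2. ∎

## Appendix C: Remaining Proofs

**Proof of Corollary 1.** Both schemes use only the first $n_0=\lceil2T\rceil$ completions. Later completions add at most $\mathbb E(A-2T)^+\le1$ to (C2). Given an estimate of $r_k$ and a radius $b_k$, let $\hat r_k$ be their sum clipped to $[0,1]$, and let $\xi_k=\min\{1,2b_k\}$.

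(a) Start with $\hat r_k=\xi_k=1$. Whenever the count $n_k$ reaches a power of two, refresh using the sample mean and $b_k=\sqrt{2\log(4KT^5)/n_k}$. The sub-Gaussian tail bound and a union bound give (C1). Summing the harmonic series gives (C2) with $\Gamma=CKL^2$. There are at most $CKL$ refreshes.

(b) Let $V$ be the identity plus the sum of $f_af_a^\top$ over the observations, and let $\hat\theta$ be the ridge estimate. We use three results from [1].

- By its Theorem 2, with probability at least $1-T^{-4}$, all these estimates satisfy $\|\hat\theta-\theta\|_V\le b:=1+\sqrt{d\log((1+n_0)T^4)}$.
- By its Lemma 11, the sum of $\|f_a\|^2_{V^{-1}}$ over the $n_0$ observations is at most $2d\log(1+n_0/d)$.
- By its Lemma 12, $\|f\|^2_{V^{-1}}$ decreases by at most the factor by which $\det V$ increases.

Use $b_k=b\|f_k\|_{V^{-1}}$, and refresh whenever $\det V$ has doubled. There are at most $CdL$ refreshes, and (C1)–(C3) hold with $\Gamma=Cd^2L^2$. ∎

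**Proof of Theorem 1.** With equal loads, the queue path is independent of the rewards and unaffected by the modes. The modes used at successive completions therefore define a randomized bandit policy, which we extend arbitrarily after time $T$. Also $\phi_a=\max_kr_k-r_a$.

By [13, Theorem 15.2], for $n\ge K-1$, some unit-variance Gaussian instance with means in $[0,1]$ forces regret at least $\frac1{27}\sqrt{(K-1)n}$ in $n$ pulls. Take $n=\lfloor T/2\rfloor$.

By (5), $\mathbb E[Q(T)(Q(T)+1)]\le2T$. So the number of completions $N=A-Q(T)$ satisfies $\mathbb E(T-N)^2\le6T$. Hence $\mathbb E(n-N)^+\le\mathbb E(T-N)^2/(2T)\le3$. The loss is thus at least the bandit regret minus $3$.

Finally, $F(x_j)\le x_j=cj/\varepsilon$. If $c\le\varepsilon/T$, the regret is therefore at least the loss minus $1$. ∎

**Proof of Theorem 3.** Let $\gamma=1/384$, let $n$ be large, and put $N=48n$. Take
$$\tau=(1,\ 1-1/N,\ 1-1/n),\qquad r=(1,\ 1-\gamma^2,\ 0),\qquad c=\gamma/N,\qquad T=N^2 .$$

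*Modes 1 and 3 have gap at least $\gamma^2$ on $[n/2,n]$.* Mode 1 is optimal only at prices up to $\gamma^2N$. Beyond the last state with such a price, (P2) bounds the slope of $X$ by $N$. So $x_j\le\gamma^2N+\gamma j\le n/2$ for $j\le2N$. Comparing with mode 1, mode 3 has gap at least $1-x_j/n\ge\frac12$ in these states.

Then (8) gives $m_N\ge\sum_{i<N}(1-1/N)^i\ge N/2$. Thus $x_j\ge\gamma j/2$ for $j\le N$. For $n/2\le j\le n$, mode 1 therefore has gap at least $x_j/N-\gamma^2\ge\gamma^2$.

*UCB rarely uses mode 2.* Stop the process at time $T$, or earlier if the queue reaches $n+1$. We always have $\hat r_1=1$. If UCB uses mode 3 in a state $q\le n$, then (P2) bounds the slope of $\hat X$ beyond $\hat g$ by $2n$. Hence $\hat x_q\le2cn^2=16\gamma^2n$. Comparison with mode 1 then forces $\hat r_3\ge1-16\gamma^2$.

One observation lowers $\hat r_3$ by $O(1/\log T)$. So for large $T$ we have $\hat r_3\ge1-24\gamma^2$ until the process stops. Since $\tau_2=\frac{47}{48}\tau_1+\frac1{48}\tau_3$, UCB can use mode 2 only if
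$$\hat r_2\ge\tfrac{47}{48}\hat r_1+\tfrac1{48}\hat r_3\ge1-\gamma^2/2 .$$
This allows only $O(\log T)$ completions in mode 2.

*The stopped process has many completions in $[n/2,n]$.* Define $\rho_j$ and $D_j$ for the stopped process, and let $p$ be the probability that it reaches $n+1$. As in (4), $\rho_n=p$, and for $1\le j\le n$,
$$\rho_j\le D_j\le\frac{\rho_j}{1-1/n},\qquad D_j+p\le\rho_{j-1}\le D_j+1 .$$
The upper bounds give $\rho_j\le4(n+1)$. The mean stopping time is thus at most $4(n+1)^2\le T/2$, so $p\ge\frac12$. The lower bounds now give $D_j\ge(n+1-j)/2$. Hence $\sum_{n/2\le j\le n}D_j\ge n^2/16$.

Gaps are nonnegative, so Proposition 1 yields $\texttt{Loss}(T)\ge\gamma^2\big(n^2/16-O(\log T)\big)=\Omega(T)$. ∎
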